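\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bsc}{{\rm bsc}}
\newcommand{\bec}{{\rm bec}}
\newcommand{\BSC}{{\rm BSC}}
\newcommand{\BEC}{{\rm BEC}}
\newcommand{\Pb}{P_{\rm b}}
\newcommand{\Pbi}{P_{{\rm b},i}}
\newcommand{\Pu}{P_{\rm u}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Cc}{{\cal C}}
\newcommand{\Ac}{{\cal A}}
\newcommand{\Lc}{{\cal L}}
\newcommand{\Wc}{{\cal W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}

\title{Extremes of the Bit Error Probability over Symmetric Channels of Equal Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the error probability of the code bits under bitwise MAP decoding, as a function on the binary-input memoryless symmetric channels of fixed capacity $0<C<1$. Unlike the error exponents, it has no universal extremes: every continuous function between zero and the uncoded error probability is approached uniformly by linear codes of rate tending to $C$. We also find how much worse than the binary symmetric channel another such channel can be at length $n$. For linear codes the largest ratio has order $\sqrt{n/\ln n}$. For arbitrary codes it has order $\sqrt{n\ln n}$, up to a polynomially small additive term. For the erasure channel we obtain the exact constant, up to a vanishing additive term.
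\end{abstract}

\section{Introduction}

Channels of equal capacity need not be equally reliable. Among binary-input memoryless symmetric (BIMS) channels of capacity $C$, an uncoded bit is best served by the binary symmetric channel (BSC) and worst served by the binary erasure channel (BEC) \cite{hellman,landhuber}. Guill\'en i F\`abregas, Land and Martinez \cite{glm} proved that the two channels exchange roles for Gallager's $E_0$ function and the error exponents derived from it; see also Alsan \cite{alsan}. They asked whether this carries over to the exact error probability, and suggested that a crossing rate might separate the two orderings.

For specific codes, the known comparisons go through the equivocation. A channel $W$ is more capable than $W'$, written $W\succeq W'$, if its mutual information is at least that of $W'$ for every input distribution. Every BIMS channel $W$ of capacity $C$ satisfies \cite[Cor.~1, 2]{geng}
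\begin{equation}
\BEC_C\succeq W\succeq\BSC_C, \label{eq:mc}
\end{equation}
where the subscript is the capacity. \c{S}a\c{s}o\u{g}lu \cite[Ch.~7]{sasoglu} combined this ordering with Fano's inequality: a code of length $n$ with block error probability $P_e$ on $\BSC_C$ has block error probability at most $nP_e+h(P_e)$ on $W$, where $h$ is the binary entropy function. More recently, Hassani {\em et al.} \cite{hkmu} showed that the BEC maximizes the block error probability of every linear code if the Bhattacharyya parameter is fixed instead of the capacity. They also compared bit error probabilities when there is a gap between the channels.

We regard a BIMS channel as a BSC whose crossover probability $(1-\Theta)/2$ is random and known to the receiver, and we identify the channel with the law of $\Theta\in[0,1]$. Under weak convergence these laws form a compact metrizable space $\Wc$. A channel is {\em finite} if $\Theta$ takes finitely many values. It is {\em positive} if in addition $\Theta<1$, so that all its transition probabilities are positive. The capacity $C(W)$ and the uncoded error probability $\Pu(W)=\EE[1-\Theta]/2$ are continuous on $\Wc$. We fix $0<C<1$ and denote by $\Wc_C$ the compact set of channels of capacity $C$. We write $\log$ for the logarithm in base $2$.

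Let $X$ be uniform on a code $\Cc\subseteq\FF_2^n$, let $Y$ be the output of $W$, and let $Y_{\sim i}$ be $Y$ without its $i$-th entry. The bit error probability is
\begin{equation}
\Pb(W)\triangleq\frac1n\sum_{i=1}^n\Pbi(W),
\end{equation}
where $\Pbi(W)$ is the error probability of the maximum a posteriori (MAP) estimate of $X_i$ from $Y$. The equivocation is $H(W)\triangleq H(X|Y)$. In the identity $H(X|Y)=H(X_i|Y)+H(X|X_i,Y_{\sim i})$, only the first term depends on the channel in position $i$. Replacing the channel one position at a time therefore gives the standard implication
\begin{equation}
W\succeq W'\ \Longrightarrow\ H(W)\le H(W'). \label{eq:tensor}
\end{equation}
For the bit error probability, the argument of \cite{sasoglu} then yields
\begin{equation}
2\Pb(W)\le H(W)\le H(\BSC_C)\le n\,h\bigl(\Pb(\BSC_C)\bigr) \label{eq:fano}
\end{equation}
for all $W\in\Wc_C$. This loses a factor of order at least $n$.

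In this paper, we answer the question of \cite{glm} for the bit error probability of specific codes. We construct codes that work on any prescribed closed set of channels in $\Wc_C$ and are asymptotically no better than uncoded transmission on any closed set disjoint from it. We then replace the loss in \eqref{eq:fano} by its true order, which differs for linear and nonlinear codes. We make no claim about the block error probability, or about codes optimized separately for each channel.

\section{Feasible Bit Error Probabilities at Capacity $C$}

Given $\Theta_1,\dots,\Theta_n$, the bit error probability of a code is a continuous function of these variables. Hence $\Pb$ is continuous on $\Wc$. Also, $0\le\Pbi\le\Pu$, since the decoder may ignore $Y_{\sim i}$. In view of \eqref{eq:mc} and \eqref{eq:tensor}, one would expect further constraints linking different channels. The first theorem shows that none survives at large lengths.

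\begin{theorem}
\label{th:profile}
A function $f$ on $\Wc_C$ is the uniform limit of the bit error probabilities of a sequence of codes if and only if it is continuous and $0\le f\le\Pu$. The codes can be chosen linear, with rates tending to $C$ from below.
\end{theorem}

At a given length the constraints are as follows.

\begin{theorem}
\label{th:linear}
The following statements hold for linear codes of length $n\ge2$.
\begin{enumerate}
\item There is a constant $K$, depending only on $C$, such that every code and every $W\in\Wc_C$ satisfy
\begin{equation}
\Pb(W)\le K\sqrt{\frac{n}{\ln n}}\;\Pb(\BSC_C). \label{eq:lin1}
\end{equation}
\item For each finite $W\in\Wc_C$ there is a constant $K_W$ such that every code satisfies
\begin{equation}
\Pb(\BEC_C)\le K_W\sqrt{\frac{n}{\ln n}}\;\Pb(W). \label{eq:lin2}
\end{equation}
\item For any two distinct finite channels $W,W'\in\Wc_C$ there are codes of all large lengths $n$, with rates tending to $C$, such that
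\begin{equation}
\Pb(W)\to\Pu(W),\quad \Pb(W')=O\biggl(\sqrt{\frac{\ln n}{n}}\biggr).
\end{equation}
\end{enumerate}
Thus the order $\sqrt{n/\ln n}$ is optimal in \eqref{eq:lin1} for every finite $W\neq\BSC_C$, and in \eqref{eq:lin2} for every finite $W\neq\BEC_C$.
\end{theorem}

Nonlinear codes gain a further factor $\ln n$. Let $\varepsilon<\frac12$ be the crossover probability of $\BSC_C$. The two extreme dispersions identified in \cite{glm} are, in squared bits, $V^\bec=C(1-C)$ and $V^\bsc=\varepsilon(1-\varepsilon)\log^2\frac{1-\varepsilon}{\varepsilon}$. We define
\begin{equation}
\gamma\triangleq\frac{V^\bec}{4\ln2\,\sqrt{V^\bsc}}.
\end{equation}

\begin{theorem}
\label{th:general}
The following statements hold for arbitrary codes of length $n\ge2$.
\begin{enumerate}
\item For each $A>0$ there is a constant $K$, depending only on $A$ and $C$, such that every code and every $W\in\Wc_C$ satisfy
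\begin{equation}
\Pb(W)\le K\sqrt{n\ln n}\;\Pb(\BSC_C)+n^{-A}. \label{eq:gen1}
\end{equation}
\item Along every sequence of codes with $n\to\infty$,
\begin{equation}
\Pb(\BEC_C)\le\gamma\sqrt{n\ln n}\;\Pb(\BSC_C)+o(1). \label{eq:gen2}
\end{equation}
\item There are codes of all large lengths, with rates tending to $C$, for which both sides of \eqref{eq:gen2} tend to $(1-C)/2$. Thus $\gamma$ cannot be reduced.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{th:profile}}

Necessity was shown above. The construction gives up a small fraction of the positions. These carry an amount of information that depends on the channel in a prescribed way, and this amount decides whether the other positions can be decoded.

An {\em inner code} of length $k$ is a pair $g=(\Ac,b)$, where $\Ac\subset\FF_2^k$ is a subspace and $b\in\FF_2^k\setminus\Ac$. As in Wyner's coset coding \cite{wyner}, it sends a bit $s$ as $sb+a$, with $a$ uniform on $\Ac$. The channel $W_g$ from $s$ to the $k$ outputs of $W$ is symmetric. Its capacity $c_g(W)$ is continuous on $\Wc$, for the same reason as $\Pb$. Appendix~\ref{app:dense} establishes that these capacities can imitate any continuous function.

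\begin{lemma}
\label{lem:dense}
Every continuous function on $\Wc_C$ is a uniform limit of functions $\alpha+\frac1M\sum_{l=1}^Lc_{g_l}$, where $\alpha$ is real, $M$ is a positive integer, and $g_1,\dots,g_L$ are inner codes, not necessarily distinct.
\end{lemma}

Take inner codes $g_l=(\Ac_l,b_l)$, $l=1,\dots,N$, and a uniformly random binary matrix $G$ of size $\kappa\times(n_0+N)$. For $u\in\FF_2^\kappa$, we send the first $n_0$ bits of $uG$ unchanged, in the {\em direct} positions. We send the other $N$ bits through the inner codes. The vectors $a_l\in\Ac_l$ are part of the message, so the result is an ordinary linear code. Its dimension is $\kappa+\sum_l\dim\Ac_l$ if $G$ has rank $\kappa$, which fails with probability at most $2^{\kappa-n_0-N}$. The total capacity available to $u$ is
\begin{equation}
T(W)\triangleq n_0C(W)+\sum_{l=1}^Nc_{g_l}(W).
\end{equation}
The next lemma is proved in Appendix~\ref{app:random}.

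\begin{lemma}
\label{lem:random}
Let $W$ be finite, and let $B>0$ be an almost sure bound on the absolute information densities of $W$ and the $W_{g_l}$ with equiprobable inputs. For $t>0$, put
\begin{equation}
\zeta=\exp\biggl(-\frac{t^2}{8B^2(n_0+N)}\biggr)+2^{-t/2}.
\end{equation}
For every direct position $i$, on average over $G$,
\begin{align}
\EE[\Pbi(W)]&\le\zeta &&\text{if }\kappa\le T(W)-t, \label{eq:good}\\
\EE[\Pu(W)-\Pbi(W)]&\le\sqrt\zeta &&\text{if }\kappa\ge T(W)+t. \label{eq:bad}
\end{align}
\end{lemma}

Let $f$ be continuous with $0\le f\le\Pu$. Since $\Pu>0$ on $\Wc_C$, the function $\varphi=f/\Pu$ is continuous with values in $[0,1]$. Fix a positive integer $J$. Lemma~\ref{lem:dense}, applied to $-\varphi$, gives inner codes $g_1,\dots,g_L$, of total length $k$, such that
\begin{equation}
\Bigl|\varphi+\alpha+\frac1M\sum_{l=1}^Lc_{g_l}\Bigr|\le\frac1J\quad\text{on }\Wc_C.
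\end{equation}
For an integer $m$ and $j=1,\dots,J$, define
\begin{align}
S(W)&=mC(W)+\sum_{l=1}^Lc_{g_l}(W),\\
R_j&=mC-M(\alpha+j/J).
\end{align}
We take $m$ so large that $0<R_j<m$ for all $j$. For $W\in\Wc_C$,
\begin{equation}
\Bigl|S(W)-R_j-M\Bigl(\frac jJ-\varphi(W)\Bigr)\Bigr|\le\frac MJ. \label{eq:threshold}
\end{equation}
Let $\Cc_j$ be the code with $n_0=\nu m$ direct positions, $\nu$ copies of each $g_l$, and $\kappa=\lfloor\nu R_j\rfloor$. Then $T(W)=\nu S(W)$. Let $p_j(W)$ be the average of $\Pbi(W)$ over its direct positions. We claim that, for large $\nu$, a single matrix $G$ of rank $\kappa$ satisfies, for all $W\in\Wc$,
\begin{align}
p_j(W)&\le1/J &&\text{if }S(W)\ge R_j+M/J, \label{eq:c1}\\
p_j(W)&\ge\Pu(W)-1/J &&\text{if }S(W)\le R_j-M/J. \label{eq:c2}
\end{align}

To see this, fix an integer $r$. Round $\Theta$ down to a multiple of $1/r$, round the resulting probabilities down to multiples of $1/r^2$, and move the remaining mass to $\Theta=0$. Call the result $W^-$. Define $W^+$ in the same way, but round $\Theta$ up and move the remaining mass to $\Theta=1$. By degradation, $p_j(W^+)\le p_j(W)\le p_j(W^-)$. Both rounded channels are within Wasserstein distance $3/r$ of $W$. By uniform continuity, we may choose $r$ so that rounding changes $S$ by at most $M/(2J)$ and $\Pu$ by at most $1/(2J)$.

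There are finitely many rounded channels. We apply Lemma~\ref{lem:random}, with $t=\nu M/(3J)$, to those with $|S-R_j|\ge M/(2J)$. For each of them $\zeta\to0$ as $\nu\to\infty$. By Markov's inequality and the union bound, with probability tending to one $G$ has rank $\kappa$ and $p_j$ is within $1/(2J)$ of $0$ or of $\Pu$, as appropriate, on all of them. This proves \eqref{eq:c1} and \eqref{eq:c2}.

Now take the direct sum of $\Cc_1,\dots,\Cc_J$, and let $W\in\Wc_C$. By \eqref{eq:threshold}, the bound \eqref{eq:c1} applies when $j\ge J\varphi(W)+2$, and \eqref{eq:c2} applies when $j\le J\varphi(W)-2$. For every $j$ we have $0\le p_j\le\Pu\le\frac12$. The inner codes occupy a fraction $k/(m+k)$ of the positions, so
\begin{equation}
|\Pb(W)-f(W)|\le\frac3J+\frac k{m+k}.
\end{equation}
For fixed $J$, the last term tends to zero and the rate tends to $C$ as $m\to\infty$. Letting $J$ grow gives the required sequence. Appending a vanishing fraction of zero coordinates brings the rates below $C$.

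\subsection{Proof of Theorem \ref{th:linear}}

We begin with statement 3. Lemma~\ref{lem:dense}, applied to a continuous function that is larger at $W'$ than at $W$, shows that some inner code $g$ has $d\triangleq c_g(W')-c_g(W)>0$. Let $k$ be its length. We use $N=\lceil\beta\sqrt{n\ln n}\rceil$ copies of $g$, $n_0=n-kN$ direct positions, and $\kappa=\lfloor(T(W)+T(W'))/2\rfloor$.

For large $n$, Lemma~\ref{lem:random} applies to both channels with $t=Nd/3$, and $\zeta\le1/n$ if the constant $\beta$ is large enough. By Markov's inequality, for some $G$ of rank $\kappa$ the average error probability of the direct positions is at most $3/n$ on $W'$ and at least $\Pu(W)-3/\sqrt n$ on $W$. The other positions form a fraction $kN/n=O(\sqrt{(\ln n)/n})$, which proves statement 3.

For statements 1 and 2, we make both channels slightly noisier. A large bit error probability forces the equivocation to grow quickly, a small one forces it to grow slowly, and \eqref{eq:tensor} prevents the two equivocations from crossing.

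Let $W^\tau$ be $W$ followed by an erasure of probability $\tau$. Let $\bar P_i(W)\ge\Pbi(W)$ be the error probability of the MAP estimate of $X_i$ from $Y_{\sim i}$. Then every code satisfies
\begin{equation}
H(W^\tau)-H(W)\ge2\tau\,C(W)\sum_{i=1}^n\bar P_i(W). \label{eq:erase}
\end{equation}
The argument is that of \cite[proof of Cor.~1]{hkmu}. By concavity, the mutual information of $W$ with input distribution $(p,1-p)$ is at least $2C(W)\min(p,1-p)$. Restore the erased outputs one at a time. When $Y_i$ is restored, the outputs already present are part of $Y_{\sim i}$, so the equivocation falls by at least $2C(W)\bar P_i(W)$. Averaging over the erased set gives \eqref{eq:erase}.

Appendices \ref{app:perturb} and \ref{app:linear} prove the two bounds needed in the other direction. In the rest of this subsection and in those appendices, $K$ denotes constants that depend only on $W'$ and may change from line to line.

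\begin{lemma}
\label{lem:perturb}
Let $W'$ be positive, let $Q$ be any channel with the same alphabets, not necessarily symmetric, and let $U_\tau=(1-\tau)W'+\tau Q$ for $0\le\tau\le1$. For every $q>1$ and every code, with $\delta=\Pb(W')$,
\begin{equation}
H(U_\tau)-H(W')\le K\tau n\,\delta^{1-1/q}\Lambda,
\end{equation}
where $\Lambda=\max_{x}\bigl(\sum_yU_\tau(y|x)^qW'(y|x)^{1-q}\bigr)^{n/q}$.
\end{lemma}

\begin{lemma}
\label{lem:linear}
Let $W'$ be positive. Every linear code with $n\ge2$ and $\delta=\Pb(W')>0$ satisfies
\begin{equation}
H(W')\le Kn\delta\,\frac{\ln n}{\ln(n/\delta)}.
\end{equation}
\end{lemma}

Let $W\succeq W'$ have the same nonzero capacity, with $W'$ positive, and consider any code. If $\delta=\Pb(W')=0$, the code has a single word and there is nothing to prove. Otherwise, put $\ell=\ln(n/\delta)\ge\ln n$. Let $w$ be the smallest transition probability of $W'$, and let $Q$ always output one fixed symbol. Then $U_\tau$ is a degraded version of $(W')^\tau$. Since also $W^\tau\succeq(W')^\tau$, Eqs.~\eqref{eq:tensor} and \eqref{eq:erase} give
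\begin{equation}
2\tau n\,C(W')\,\Pb(W)\le H(W^\tau)\le H(U_\tau). \label{eq:chain}
\end{equation}
We have $U_\tau/W'=1+\tau\xi$, where $|\xi|\le1/w$ and $\xi$ has mean zero under $W'(\cdot|x)$. From $(1+\tau\xi)^q\le e^{q\tau\xi}$ and Hoeffding's lemma, $\Lambda\le\exp(nq\tau^2/(2w^2))$. We choose
\begin{equation}
q=\frac{8\ell}{\ln n},\qquad\tau=\frac{w\ln n}{\sqrt{32n\ell}},
\end{equation}
so that $\delta^{-1/q}\le n^{1/8}$ and $\Lambda\le n^{1/8}$. Lemma~\ref{lem:perturb} and \eqref{eq:chain} now show that every code, linear or not, satisfies
\begin{equation}
\Pb(W)\le Kn^{1/4}\delta+K\frac{\sqrt\ell}{\sqrt n\,\ln n}\,H(W'). \label{eq:master}
\end{equation}
For a linear code, Lemma~\ref{lem:linear} bounds the last term by $K\delta\sqrt{n/\ell}$. Hence
\begin{equation}
\Pb(W)\le K\sqrt{n/\ln n}\;\Pb(W'). \label{eq:pair}
\end{equation}
The choice $W'=\BSC_C$ gives statement 1.

For statement 2 we may assume that $W\ne\BEC_C$, so that $\lambda\triangleq\Pr[\Theta=1]<C$. With probability $\lambda$ the channel $W$ reveals its input. Otherwise it acts as a positive channel $W'$ of capacity $C'=(C-\lambda)/(1-\lambda)>0$. Likewise, $\BEC_C$ reveals its input with probability $\lambda$ and otherwise acts as $\BEC_{C'}$.

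Given the revealed positions and their values, $X$ is uniform on a coset of the linear subcode that vanishes on those positions. By symmetry, the coset has the same bit error probability as the subcode. We apply \eqref{eq:pair} to this subcode and the channels $\BEC_{C'}\succeq W'$, and average over the revealed positions. This gives \eqref{eq:lin2}.

\subsection{Proof of Theorem \ref{th:general}}

Write $\delta=\Pb(\BSC_C)$. If $\delta\le n^{-2A-2}$, then \eqref{eq:fano} and $h(\delta)\le2\sqrt\delta$ give $\Pb(W)\le n^{-A}$. Otherwise $\ell\le(2A+3)\ln n$, and $H(\BSC_C)\le nh(\delta)=O(n\delta\ln n)$. Substituting into \eqref{eq:master} proves statement 1.

For statement 2 we may assume that $\gamma\sqrt{n\ln n}\,\delta\le1$. Let $Y$ and $Y'$ be the outputs of $\BEC_C$ and $\BSC_C$, independent given $X$. Then
\begin{align}
H(\BSC_C)-H(\BEC_C)&\le I(X;Y|Y')\notag\\
&\le C\sum_{i=1}^nH(X_i|Y')\le nCh(\delta). \label{eq:gap}
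\end{align}
Fix $0<\eta<1$ and raise the crossover probability by $x=\eta\sqrt{\varepsilon(1-\varepsilon)(\ln n)/n}$. The capacity falls by
\begin{equation}
\Delta=h(\varepsilon+x)-h(\varepsilon)=\bigl(\eta+o(1)\bigr)\sqrt{V^\bsc(\ln n)/n}.
\end{equation}
We apply Lemma~\ref{lem:perturb} with $Q$ the channel that inverts its input, $\tau=x/(1-2\varepsilon)$ and $q=1/\eta$. A Taylor expansion gives
\begin{align}
\Lambda&=\biggl(1+\frac{q(q-1)x^2}{2\varepsilon(1-\varepsilon)}+O(x^3)\biggr)^{n/q}\notag\\
&=n^{\eta(1-\eta)/2+o(1)},
\end{align}
whereas $\delta^{1-1/q}\le n^{-(1-\eta)/2}$ for large $n$. The product tends to zero, so
\begin{equation}
H(\BSC_{C-\Delta})\le H(\BSC_C)+o(n\Delta). \label{eq:slow}
\end{equation}
On $\BEC_C$ we have $\Pbi=(1-C)\bar P_i$. We use \eqref{eq:erase} with erasure probability $\Delta/C$, followed by \eqref{eq:tensor}, \eqref{eq:slow} and \eqref{eq:gap}, to obtain
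\begin{align}
\frac{2n\Delta}{1-C}\,\Pb(\BEC_C)&\le H(\BEC_{C-\Delta})-H(\BEC_C)\notag\\
&\le nCh(\delta)+o(n\Delta).
\end{align}
Finally, $h(\delta)\le\delta\log(e/\delta)\le\frac\delta2\log n+(\log e)/\sqrt n$. Therefore
\begin{equation}
\Pb(\BEC_C)\le\frac\gamma\eta\sqrt{n\ln n}\;\delta+o(1),
\end{equation}
and statement 2 follows on letting $\eta\to1$.

For statement 3 we add a sparse vector to the words of a linear code. Each of its ones costs a constant number of bits on the BSC, where it passes for noise, but about $\frac C2\log n$ bits on the BEC. Fix $\eta>0$, and put $\sigma=\sqrt{V^\bsc n\ln n}$ and
\begin{equation}
\kappa=\lfloor nC-(1+2\eta)\sigma\rfloor,\qquad j=\biggl\lceil\frac{2(1+3\eta)\sigma}{C\log n}\biggr\rceil.
\end{equation}
We send $X=uG+z$, where $G$ is a uniformly random $\kappa\times n$ matrix, $u$ is uniform on $\FF_2^\kappa$, and $z$ is uniform on the vectors of weight $j$. With probability at least $1-2^{\kappa-n+nh(2j/n)}=1-o(1)$, every $u\ne0$ gives a word $uG$ of weight above $2j$. In that case $X$ is uniform on a code of rate $C+o(1)$.

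On $\BSC_C$, the receiver looks for the unique $u$ such that $uG$ lies within distance
\begin{equation}
r=n\varepsilon+(1+\eta)\sqrt{\varepsilon(1-\varepsilon)n\ln n}+j
\end{equation}
of the output, and estimates $X$ by $uG$. By Bernstein's inequality, the noise has weight above $r-j$ with probability at most $n^{-(1+\eta)^2/2+o(1)}$. By concavity, $nh(r/n)\le n(1-C)+(1+\eta+o(1))\sigma$. So some wrong $u$ qualifies with probability at most
\begin{equation}
2^{\kappa-n+nh(r/n)}\le2^{-(\eta-o(1))\sigma}.
\end{equation}
On average over $G$, the receiver thus fails with probability $o(j/n)$. When it succeeds, exactly $j$ bits are wrong.

On $\BEC_C$, let $s$ positions be unerased and let $j'$ of the ones of $z$ fall among them. Reveal to the receiver the part of $z$ in the erased positions. The pair formed by $u$ and the rest of $z$ is then uniform over $2^\kappa\binom s{j'}$ values, and a correct guess of $u$ identifies this pair. The unerased outputs take at most $2^s$ values. Hence $u$ is guessed correctly with conditional probability at most $2^{s-\kappa}/\binom s{j'}$.

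With probability tending to one, $s=nC+o(\sigma)$ and $j'=(C+o(1))j$. Then $s-\kappa=(1+2\eta+o(1))\sigma$, while
\begin{equation}
\log\binom s{j'}\ge j'\log\frac s{j'}=\bigl(1+3\eta+o(1)\bigr)\sigma.
\end{equation}
So the probability of guessing $u$ tends to zero. By \eqref{eq:hash} in Appendix~\ref{app:random}, the mean of $\Pu(\BEC_C)-\Pb(\BEC_C)$ tends to zero as well.

Markov's inequality now provides matrices $G$ for which the rate tends to $C$, $\Pb(\BEC_C)\to(1-C)/2$, and $\Pb(\BSC_C)\le(1+o(1))j/n$. By the choice of $j$,
\begin{equation}
\gamma\sqrt{n\ln n}\;\frac jn\to(1+3\eta)\frac{1-C}2.
\end{equation}
We let $\eta$ tend to zero slowly with $n$. Statement 2 supplies the matching lower limit, which completes the proof.

\subsection{Applications}

\paragraph*{Prescribed success and failure}
Given two disjoint closed subsets of $\Wc_C$, there is a continuous $f$ with $0\le f\le\Pu$ that equals $0$ on the first and $\Pu$ on the second. By Theorem~\ref{th:profile}, some linear codes of rate tending to $C$ therefore have vanishing bit error probability on the binary-input Gaussian channel of capacity $C$, yet give no asymptotic gain over uncoded transmission on either $\BSC_C$ or $\BEC_C$. Other codes succeed on both of these channels and fail on the Gaussian one. Similarly, any finite set of channels in $\Wc_C$ is ranked in any prescribed order by the bit error probability of some linear code.

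\paragraph*{Crossing rate}
Appending zero coordinates lowers the rate and multiplies $\Pb$ by the same factor on every channel. All these rankings therefore occur at rates arbitrarily close to any $R\in(0,C]$. For the bit error probability of specific codes, there is no positive rate below which the ordering of the error exponents must hold.

\paragraph*{Information bits}
The codes in statement 3 of Theorem~\ref{th:linear} can be encoded systematically on any information set, which contains a fraction $C+o(1)$ of the positions. Since $0\le\Pbi\le\Pu$ for each $i$, the same statement holds for the error probability of the information bits.

\paragraph*{Capacity margin}
A margin in capacity removes the dependence on $n$. Let $W$ have capacity $C+\Delta$ with $\Delta>0$, and put $\tau=\Delta/(C+\Delta)$, so that $W^\tau\in\Wc_C$. Eqs.~\eqref{eq:erase} and \eqref{eq:tensor} and Lemma~\ref{lem:linear} show that every linear code satisfies
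\begin{equation}
\Pb(W)\le\frac K\Delta\,\Pb(\BSC_C), \label{eq:margin}
\end{equation}
with $K$ depending only on $C$.

The order $1/\Delta$ is optimal as $\Delta\to0$. Take an inner code $g$ of length $k$ with $d=c_g(\BSC_C)-c_g(\BEC_C)>0$, and use $N=\lceil4n\Delta/d\rceil$ copies of it. For small $\Delta$, continuity gives $T(\BSC_C)-T(\BEC_{C+\Delta})\ge Nd/2-n\Delta\ge n\Delta$. With $\kappa$ halfway between these two values and $n\to\infty$, Lemma~\ref{lem:random} yields codes with $\Pb(\BSC_C)\le4k\Delta/d+o(1)$ and $\Pb(\BEC_{C+\Delta})\ge(1-C)/2-O(\Delta)-o(1)$.

\paragraph*{Connection with Geng et al.\ \cite{geng}, \c{S}a\c{s}o\u{g}lu and Wang \cite{sw}, and Hassani et al.\ \cite{hkmu}}
It is known that randomizing the input can reverse the ordering \eqref{eq:mc}. Geng {\em et al.} \cite[Lemma~4]{geng} proved this for auxiliary variables, and it is noted in \cite{sw} for the check-node step of polarization. Lemma~\ref{lem:dense} strengthens that reversal to the approximation of arbitrary functions. The bit error comparison in \cite[Cor.~1]{hkmu} resembles \eqref{eq:margin}, with the BEC as reference and a margin in the Bhattacharyya parameter, and it too becomes void as the margin vanishes. Theorems \ref{th:linear} and \ref{th:general} treat zero margin in capacity.

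\appendices
\section{Proof of Lemma \ref{lem:dense}}
\label{app:dense}

Let $\Lc$ be the uniform closure on $\Wc_C$ of the functions in the statement. It is a closed convex cone containing the constants. We show that it is a linear space, is closed under products, and separates points. The Stone--Weierstrass theorem then gives the lemma.

Given $g=(\Ac,b)$, choose a basis $b_1,\dots,b_k$ of $\FF_2^k$ that starts with a basis of $\Ac$ and continues with $b$. The inner codes $g_r=({\rm span}\{b_1,\dots,b_{r-1}\},b_r)$ include $g$. For $X=\sum_rs_rb_r$ uniform on $\FF_2^k$, the chain rule and symmetry give
\begin{equation}
kC=\sum_{r=1}^kI(s_r;Y|s_{r+1},\dots,s_k)=\sum_{r=1}^kc_{g_r}(W).
\end{equation}
Thus $-c_g\in\Lc$, and $\Lc$ is a linear space.

For products we use channel polarization \cite{arikan}. Given $g=(\Ac,b)$ and $g'=(\Ac',b')$, define the inner codes
\begin{align}
g\boxplus g'&=\bigl(\Ac\times\Ac'+{\rm span}\{(b,b')\},\,(b,0)\bigr),\\
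g\circledast g'&=\bigl(\Ac\times\Ac',\,(b,b')\bigr).
\end{align}
If independent uniform bits $s,s'$ are sent through $W_g,W_{g'}$, then $1-c_{g\boxplus g'}=H(s+s'|Y,Y')$. This entropy is at least the larger of $H(s|Y)$ and $H(s'|Y')$, and at most their sum. So $c_{g\boxplus g'}$ lies between $\max(0,c_g+c_{g'}-1)$ and $\min(c_g,c_{g'})$. The product $c_gc_{g'}$ lies in the same interval, whence
\begin{equation}
|c_{g\boxplus g'}-c_gc_{g'}|\le\min(c_g,1-c_g)\le2c_g(1-c_g). \label{eq:product}
\end{equation}
The chain rule gives $c_{g\boxplus g}+c_{g\circledast g}=2c_g$. Among BIMS channels of given capacities, BSCs maximize the capacity of a check-node combination \cite{landhuber,sutskover}. With $p\le\frac12$ defined by $h(p)=1-c_g$, this means that
\begin{equation}
c_g-c_{g\boxplus g}\ge\psi(c_g)\triangleq h\bigl(2p(1-p)\bigr)-h(p).
\end{equation}
The function $\psi$ is continuous on $[0,1]$ and positive on $(0,1)$.

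Let $g^{(0)}=g$, and let $g^{(r+1)}$ be $g^{(r)}\boxplus g^{(r)}$ or $g^{(r)}\circledast g^{(r)}$ with equal probabilities. For each $W$, the capacities $c_r=c_{g^{(r)}}(W)$ form a martingale, and $v_r=\EE[c_r(1-c_r)]$ satisfies $v_r-v_{r+1}\ge\EE[\psi(c_r)^2]$. For every $\eta>0$ there is $K_\eta$ such that $c(1-c)\le\eta+K_\eta\psi(c)^2$ on $[0,1]$. Thus $v_r\le\eta+K_\eta(v_r-v_{r+1})$. Summing, and using that $v_r$ is non-increasing, gives $v_r\le\eta+K_\eta/r$. So $v_r\to0$ uniformly in $W$. By \eqref{eq:product},
\begin{equation}
\bigl|c_gc_{g'}-\EE[c_{g^{(r)}\boxplus g'}]\bigr|\le2v_r.
\end{equation}
The expectation is an average over $2^r$ inner codes that do not depend on $W$. Hence $c_gc_{g'}\in\Lc$, and $\Lc$ is an algebra.

Finally, let $\Ac$ be the even-weight code of length $k\ge1$ and let $b$ be a unit vector. Then $W_g$ is described by the product $\Theta_1\cdots\Theta_k$. The power series of $1-h\bigl(\frac{1-\theta}2\bigr)$ gives
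\begin{equation}
c_g(W)=\sum_{j\ge1}\omega_j\mu_j^k,\qquad\omega_j=\frac1{2j(2j-1)\ln2},
\end{equation}
where $\mu_j=\EE[\Theta^{2j}]$ and $\sum_j\omega_j=1$. As $k$ varies, these capacities are the moments of the distribution on $[0,1]$ that puts mass $\omega_j$ at $\mu_j$, so they determine it. The $\mu_j$ are non-increasing and the $\omega_j$ are positive, so each $\mu_j$ can be read off as a quantile. The $\mu_j$ in turn determine the law of $\Theta$. Thus $\Lc$ separates points.

\section{Proof of Lemma \ref{lem:random}}
\label{app:random}

The bits of $uG$ pass through $n_0+N$ independent symmetric channels. Whatever the input, their total information density $\imath$ is a sum of independent terms in $[-B,B]$ and has mean $T(W)$. By Hoeffding's inequality, a deviation of $t/2$ in a given direction has probability at most the first term of $\zeta$.

Adding a known uniform vector to $uG$ leaves the optimal probability of recovering $u$ unchanged, by symmetry, and makes the words uniform and pairwise independent. Shannon's threshold bound \cite{shannon} then shows that $u$ is missed with average probability at most $\Pr[\imath\le\kappa+t/2]+2^{-t/2}$. This gives \eqref{eq:good}. For every $G$, the converse of Verd\'u and Han \cite{verduhan} bounds the probability of guessing $u$ by $\Pr[\imath>\kappa-t/2]+2^{-t/2}$, which is at most $\zeta$ if $\kappa\ge T(W)+t$.

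It remains to pass from $u$ to a single bit, for which we use the second-moment computation behind the leftover hash lemma \cite{ill}. We include the case needed for Theorem~\ref{th:general}. Suppose that the bit $X_i=uG_i+z_i$ is sent over $W$, where the column $G_i$ is uniform and independent of $(u,z_i,Y_{\sim i},G_{\sim i})$, and $G_{\sim i}$ denotes the other columns. In Lemma~\ref{lem:random}, $z_i=0$. Let $p_{\rm c}$ be the optimal probability of guessing $u$ from $(Y,G)$. We show that
\begin{equation}
\EE[\Pu(W)-\Pbi(W)]\le\sqrt{p_{\rm c}}, \label{eq:hash}
\end{equation}
which implies \eqref{eq:bad}.

Let $p(v)=\Pr[u=v|Y_{\sim i},G_{\sim i}]$. The bias $\beta=\EE[(-1)^{X_i}|Y_{\sim i},G]$ has the form $\sum_va(v)(-1)^{vG_i}$, where $a(v)$ does not depend on $G_i$ and $|a(v)|\le p(v)$. By orthogonality of the characters,
\begin{equation}
\EE[\beta^2]\le\EE\Bigl[\sum_vp(v)^2\Bigr]\le\EE\Bigl[\max_vp(v)\Bigr]\le p_{\rm c}.
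\end{equation}
Given $(Y_{\sim i},G)$, both values of $X_i$ have probability at least $(1-|\beta|)/2$. After $Y_i$ is observed, the error probability is therefore at least $(1-|\beta|)\Pu(W)$. Taking expectations proves \eqref{eq:hash}.

\section{Proof of Lemma \ref{lem:perturb}}
\label{app:perturb}

All posterior probabilities below are computed for $W'$. For a codeword $x$ and an output $y$, define
\begin{align}
D&=-\ln\Pr[X=x|Y=y],\\
\pi_i&=\Pr[X_i\ne x_i|Y=y],\qquad\Pi=\sum_{i=1}^n\pi_i.
\end{align}
Under $W'$ we have $\EE[D]=H(W')\ln2$. Also $\EE[\Pi]\le2n\delta$, because $2p(1-p)\le2\min(p,1-p)$.

Let $w$ be the smallest transition probability of $W'$, and put $\lambda_i=W'(y_i|x_i+1)/W'(y_i|x_i)\in[w,1/w]$. Then
\begin{equation}
e^D=\sum_{x'\in\Cc}\ \prod_{i:\,x'_i\ne x_i}\lambda_i. \label{eq:partition}
\end{equation}
Changing $y_i$ multiplies $\lambda_i$ by some $r\in[w^2,w^{-2}]$. It changes $D$ by $\ln(1+\pi_i(r-1))$, which lies between $\pi_i\ln r$ and $\pi_i(r-1)$. Let $\osc_iD$ be the difference between the largest and smallest values of $D$ as $y_i$ varies. We have shown that, at every $(x,y)$,
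\begin{equation}
\osc_iD\le K\pi_i. \label{eq:osc}
\end{equation}

Let $\EE_t$ denote expectation when the actual channel is $U_t$. Non-negativity of relative entropy gives $H(U_\tau)\ln2\le\EE_\tau[D]$. Differentiating the product measure gives
\begin{equation}
\frac d{dt}\EE_t[D]\le\sum_{i=1}^n\EE_t[\osc_iD]\le K\,\EE_t[\Pi]. \label{eq:deriv}
\end{equation}
The sum $\sum_yU_t(y|x)^qW'(y|x)^{1-q}$ is convex in $t$ and takes its minimum value $1$ at $t=0$, so it is non-decreasing. For $t\le\tau$, the likelihood ratio of the $n$ uses of $U_t$ to those of $W'$ therefore has $q$-norm at most $\Lambda$. Since $0\le\Pi/n\le1$, H\"older's inequality gives $\EE_t[\Pi/n]\le\Lambda(2\delta)^{1-1/q}$. Integrating \eqref{eq:deriv} over $[0,\tau]$ completes the proof.

\section{Proof of Lemma \ref{lem:linear}}
\label{app:linear}

We keep the notation of Appendix~\ref{app:perturb}. For a linear code, \eqref{eq:partition} reads $D=\ln Z(\lambda)$, where $Z(\lambda)=\sum_{c\in\Cc}\prod_{i:\,c_i=1}\lambda_i$. We first show that
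\begin{equation}
\ln Z\bigl(\tfrac w3\one\bigr)\le\tfrac12\ln Z(w\one), \label{eq:half}
\end{equation}
where $\one$ is the all-one vector. This is an elementary relative of Samorodnitsky's bounds on weight enumerators \cite{samorodnitsky}.

If all arguments other than $\lambda_i$ lie in $[0,1]$, then $Z=Z_0(1+\lambda_i\varrho)$, where $Z_0\ge1$ and $\varrho\in[0,1]$ do not depend on $\lambda_i$. Indeed, by multilinearity it suffices to check $Z_0\varrho\le Z_0$ when those arguments are $0$ or $1$. There it says that at most half of the words of a linear subcode have $c_i=1$.

We have $\ln(1+w\varrho/3)\le\frac12\ln(1+w\varrho)$. So replacing the argument $w/3$ by a fair choice between $0$ and $w$ cannot decrease the mean of $\ln Z$. Doing this in each position gives
\begin{equation}
\ln Z\bigl(\tfrac w3\one\bigr)\le\EE[\ln Z(w\one_S)],
\end{equation}
where $\one_S$ is the indicator of a uniformly random set $S$ of positions. The sums of a codeword supported in $S$ and a codeword supported in $S^c$ are distinct codewords, so $Z(w\one_S)Z(w\one_{S^c})\le Z(w\one)$. This proves \eqref{eq:half}.

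Now put $a=\ln(3/w^2)$. Jensen's inequality for the posterior distribution gives $\ln Z(e^{-a}\lambda)\ge D-a\Pi$. On the other hand, monotonicity and \eqref{eq:half} give
\begin{equation}
\ln Z(e^{-a}\lambda)\le\ln Z\bigl(\tfrac w3\one\bigr)\le\tfrac12\ln Z(w\one)\le\tfrac12D.
\end{equation}
Hence $D\le2a\Pi$ pointwise. With $\bar H\triangleq\EE[D]$, we obtain
\begin{equation}
\bar H\le4an\delta. \label{eq:nolog}
\end{equation}

We improve this bound when $\bar H$ is small. Let $\Ent(D)=\EE[D\ln(D/\bar H)]$. By linearity and symmetry, the law of $(D,\Pi)$ does not depend on the codeword sent, so we may take $x=0$, and the outputs are then independent. By the subadditivity of entropy \cite[Ch.~4]{blm}, $\Ent(D)$ is at most the sum over $i$ of the mean of the same functional taken over $Y_i$ alone. Every non-negative variable $F$ satisfies $\Ent(F)\le\EE[F]\ln(\max F/\EE[F])\le\max F-\min F$. So \eqref{eq:osc} gives
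\begin{equation}
\Ent(D)\le\sum_{i=1}^n\EE[\osc_iD]\le Kn\delta. \label{eq:ent}
\end{equation}

For each output, at most one codeword has posterior probability $p>\frac12$. Since $-p\ln p\le-(1-p)\ln(1-p)$ for such $p$, it accounts for at most half of the posterior entropy. Thus the event $D\ge\ln2$ contributes at least $\bar H/2$ to $\EE[D]$. Outside this event we use $D\ln(D/\bar H)\ge-\bar H/e$. For $\bar H\le\ln2$ we get
\begin{equation}
\Ent(D)\ge\frac{\bar H}2\ln\frac{\ln2}{\bar H}-\frac{\bar H}e.
\end{equation}
It follows that $\bar H\ln(1/\bar H)\le2\Ent(D)+2\bar H$, and this also holds trivially for $\bar H>\ln2$. Together with \eqref{eq:nolog} and \eqref{eq:ent}, it yields
\begin{align}
\bar H\ln\frac n\delta&=\bar H\ln\frac1{\bar H}+\bar H\ln\frac{\bar H}{n\delta}+2\bar H\ln n\notag\\
&\le Kn\delta\ln n,
\end{align}
which is the statement of the lemma.

\end{document}
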